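# Almost-Sure Identifiability of Two-Dimensional Harmonic Retrieval With Arbitrary Frequencies

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mixture of $F$ two-dimensional (2-D) complex exponentials, observed on an $I\times J$ grid, is known to be identifiable for $F$ up to roughly $IJ/3$ if all its parameters are random. That guarantee says nothing about a given set of frequencies, or about models in which frequencies repeat. We let the decay/frequency pairs be arbitrary distinct points of $\mathbb C^2$ and randomize only the amplitudes. Counting equations and unknowns gives two necessary conditions: $3F\le IJ$, and no algebraic curve of bidegree $(p,q)\le(I,J)$ contains more than $(pJ+qI-pq)/2$ of the pairs. We prove that the same conditions, with $I-2,J-2$ in place of $I,J$ and the first inequality strict, are sufficient for almost all amplitudes. This characterizes identifiability for every 2-D frequency configuration, up to two samples per dimension. In particular, a finite Cramér–Rao bound on the smaller grid, with one sample to spare, implies global uniqueness for almost all amplitudes. For any pattern of shared frequencies whose distinct values in one dimension are random, the criterion reduces to a combinatorial test when $F\le0.32(I-4)(J-4)$.**

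***Index Terms*—Array signal processing, Cramér–Rao bound, frequency estimation, identifiability, multidimensional signal processing.**

## I. INTRODUCTION

Two-dimensional (2-D) harmonic retrieval arises in radar, sensor array processing, and wireless channel sounding. The task is to recover the parameters of a sum of exponentials from its samples

$$x_{i,j}=\sum_{z=(a,b)\in Z}c_z\,a^{i-1}b^{j-1},\qquad i=1,\dots,I,\quad j=1,\dots,J. \tag{1}$$

Here $Z\subset\mathbb C^2$ consists of $F$ distinct pairs of *generators*, each generator encoding a decay rate and a frequency. The amplitudes $c_z$ are nonzero. We call the model *identifiable* if no other sum of at most $F$ exponentials has the same samples.

Existing results are of two kinds. Deterministic results apply to a given $Z$. Sidiropoulos [14] proved uniqueness for $2F\le I+J-1$ when the generators in each dimension are distinct. Other conditions rest on block Hankel matrices [17], whose rank never exceeds $(I+1)(J+1)/4$. Sørensen and De Lathauwer [15] give a necessary and sufficient condition that may be hard to check, together with verifiable relaxations.

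Stochastic results draw $Z$ at random. Jiang, Sidiropoulos, and ten Berge [7] proved almost-sure identifiability up to roughly $IJ/4$ exponentials. Further gains are available for undamped exponentials [11], [12]. If the amplitudes are random too, the work of Laface and Postinghel [8] and of Massarenti and Mella [13] reaches roughly $IJ/3$, which is the equations-versus-unknowns limit.

Frequencies, however, are often structured. They may lie on a grid or be tied by a physical law, and many exponentials may share a frequency in one dimension [10]. Such configurations have probability zero, so the stochastic results do not cover them. The authors of [7] treated the case of two exponentials sharing one frequency, and doubted that general sharing patterns admit a unified treatment.

The same difficulty is known for tensors. The local test of [5] applies to a specific tensor only if it is known to be a smooth point of the secant variety. The closest work is that of Angelini and Chiantini [1], [2] on ternary forms. They determine how far the points of a decomposition can certify uniqueness for all coefficients. Beyond that range, they develop coefficient-dependent tests, which they work out in degrees eight and nine.

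The contribution of this paper is a criterion for every $Z$, under which only the amplitudes need be random. There are two evident obstructions to uniqueness. The model may have more unknowns than samples, or the exponentials whose generators lie on some algebraic curve may have more unknowns than that curve can support. We prove that, up to a margin of two samples per dimension, *there is no other obstruction* for almost all amplitudes. To our knowledge, no earlier criterion covers arbitrary frequency sets up to the $IJ/3$ scale. For fully random frequencies, the bound of [8], [13] is slightly better than ours.

The proof differentiates a hypothetical second decomposition with respect to the amplitudes. The first derivative is Terracini's classical argument. For higher derivatives, we adapt the infinitesimal Bertini argument of Chiantini and Ciliberto [4] and the rank bounds of web geometry [3]. The new difficulty is that the second decomposition need not be in general position. We know only that it has about as many degrees of freedom as it has exponentials. In two dimensions, this turns out to be just enough.

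### A. Organization

Section II states the necessary conditions. Section III gives two rank properties of the Khatri–Rao product. The main theorem is in Section IV, and Section V applies it to shared frequencies. Section VI collects comments and extensions, and Section VII concludes. The longer proofs are in the Appendix.

### B. Notation and Some Preliminaries

A *size* is a pair $K=(K_1,K_2)$ of nonnegative integers, and $|K|=K_1K_2$. Inequalities between pairs are entrywise, and $\mathbf 1=(1,1)$. We write $\#S$ for cardinality and $t_+=\max(t,0)$.

Polynomials are in the variables $u,v$, and $\deg h=(\deg_uh,\deg_vh)$ is the bidegree. The space $\mathcal P_K$ consists of the polynomials with $\deg h\le K-\mathbf 1$. Evaluation at $z$ is denoted by $\delta_z$, so the data (1) are the functional $\sum c_z\delta_z$ on $\mathcal P_{(I,J)}$.

For $S\subseteq\mathbb C^2$, let $\langle S\rangle_K$ be the span of the $\delta_z$, $z\in S$, on $\mathcal P_K$, and let $r_K(S)$ be its dimension. For finite $S$, this is the rank of the Khatri–Rao product of the two Vandermonde matrices generated by $S$.

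For $0\le d\le K$, put

$$\sigma_K(d)=|K|-|K-d|=d_1K_2+d_2K_1-d_1d_2 .$$

This function is nondecreasing in $d$, and

$$\sigma_K(m+d)=\sigma_K(m)+\sigma_{K-m}(d). \tag{2}$$

A *curve* $Y$ is the zero set of a nonzero polynomial; it may be reducible or empty. Its *equation* $\phi$ is taken squarefree, with lexicographically leading coefficient one. If $m=\deg\phi\le K$, the members of $\mathcal P_K$ that vanish on $Y$ form $\phi\mathcal P_{K-m}$. Hence, for finite $S$,

$$r_K(Y\cup S)=\sigma_K(m)+r_{K-m}(S\setminus Y). \tag{3}$$

A polynomial is *singular* at a point if it vanishes there together with its gradient.

We count degrees of freedom by transcendence degree. A *field* means a countable, algebraically closed subfield of $\mathbb C$. For a finite collection $\theta$ of numbers, points, or polynomials, $\mathbb F\{\theta\}$ is the smallest field containing $\mathbb F$ and all coordinates or coefficients in $\theta$. Its transcendence degree over $\mathbb F$ is $\operatorname{td}(\theta\mid\mathbb F)$. This quantity is additive in towers of fields. Throughout, $\mathbb F_0$ is the smallest field containing the coordinates of $Z$.

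A linear space is *defined over* $\mathbb F$ if it has a basis with entries in $\mathbb F$. An element is *generic* over $\mathbb F$ if its coordinates in that basis are algebraically independent over $\mathbb F$.

Let $\operatorname{Der}_{\mathbb F}$ be the complex vector space of derivations $\mathbb C\to\mathbb C$ that vanish on $\mathbb F$. We use the standard fact [9, Ch. VIII, §5] that

$$\operatorname{td}(\theta\mid\mathbb F)=\dim\{\partial\theta:\partial\in\operatorname{Der}_{\mathbb F}\}. \tag{4}$$

If $h^\partial$ denotes the result of applying $\partial$ to the coefficients of $h$, then

$$\partial\big(h(w)\big)=h^\partial(w)+\nabla h(w)\cdot\partial w. \tag{5}$$

If $\phi$ is the equation of a curve, then $\phi^\partial$ lacks the leading monomial of $\phi$. It is therefore a multiple of $\phi$ only if it is zero.

## II. DETERMINISTIC LIMITS ON IDENTIFIABILITY

*Definition 1:* The set $Z$ satisfies the *curve condition at size $K$* if, for every $0\le d\le K$, each nonzero polynomial of bidegree at most $d$ vanishes at no more than $\sigma_K(d)/2$ points of $Z$.

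For example, take $K=(I,J)$ and $d=(1,0)$. The condition then says that at most $J/2$ exponentials share a value of $a$, which is the familiar 1-D limit.

*Theorem 1:* If $3F>IJ$, or if $Z$ violates the curve condition at size $(I,J)$, then (1) is not identifiable for any choice of nonzero amplitudes.

*Proof:* Suppose that a curve $Y$ of bidegree $d$ contains $n$ points of $Z$, with $2n>\sigma_{(I,J)}(d)$. Let these points move on $Y$, and let their amplitudes vary. This gives a polynomial map from $(Y\times\mathbb C)^n$, of pure dimension $2n$, to $\langle Y\rangle_{(I,J)}$, of dimension $\sigma_{(I,J)}(d)$. No fiber of such a map has an isolated point. Hence, there are other decompositions arbitrarily close to the given one. If $3F>IJ$, apply the same argument to all $3F$ parameters. □

## III. ON THE RANK OF THE KHATRI–RAO PRODUCT FOR POINTS ON A CURVE

We will need to cover linearly dependent points by a curve of small bidegree. The following two facts, of Cayley–Bacharach type, serve this purpose. Both are proved in the Appendix.

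*Lemma 1:* Let $e,g$ be coprime nonzero polynomials with $\deg_ue\le K_1$, $\deg_ug\le K_1$, and $\deg_ve+\deg_vg\le K_2$. Then the evaluations at their common zeros are linearly independent on $\mathcal P_K$.

In particular, two coprime polynomials of bidegree at most $(p,q)$ have at most $2pq$ common zeros.

*Lemma 2:* Let $\mathbf 1\le G\le L$. Let $S$ be a finite set, each point of which takes part in a linear dependence among the $\delta_z$, $z\in S$, on $\mathcal P_L$. Suppose that $S$ lies on a curve of bidegree at most $L-G$. Then at least one of the following holds.

(a) The set $S$ lies on a curve of bidegree $d\le L-G$ with $\sigma_L(d)\le2r_L(S)-r_G(S)$.

(b) We have $r_L(S)\ge\frac38|L|$ and $L\ge2G+\mathbf 1$.

## IV. ALMOST-SURE IDENTIFIABILITY FOR ARBITRARY FREQUENCIES

A second decomposition is a relation

$$\sum_{z\in Z}c_z\delta_z=\sum_{w\in W}\gamma_w\delta_w,\qquad \#W\le F,\quad\gamma_w\ne0. \tag{6}$$

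We will extract a curve from such a relation, and then show that this curve cannot exist.

Fix a size $K\ge\mathbf 1$. Call a curve $Y$ with equation $\phi_0\phi_1$ *admissible* if $\phi_0$ has coefficients in $\mathbb F_0$, and $\phi_0\phi_1^2$ divides some nonzero $h_0\in\mathcal P_{K-\mathbf 1}$ that vanishes on $Z$. For such a curve, put

$$m=\deg(\phi_0\phi_1),\qquad\rho=r_{K-m}(Z\setminus Y),\qquad t=\operatorname{td}(\phi_1\mid\mathbb F_0),$$

$$\Phi(Y)=\sigma_K(m)+(\rho-t)+(\rho-t)_+ .$$

When $t=0$, one may think of $\Phi(Y)/2$ as the number of exponentials needed to fill the span of $Y$ and to account for the points off $Y$. The number $t$ measures how much the curve can move.

*Proposition 1:* Let $3F<|K-\mathbf 1|$. Suppose that (6) holds on $\mathcal P_K$, with

$$\operatorname{td}(c\mid\mathbb F_0)=F,\qquad\operatorname{td}(c,W,\gamma\mid\mathbb F_0)>F.$$

Then some admissible curve has $\Phi(Y)<2F$.

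*Proposition 2:* Let $3F<|K-\mathbf 1|$, and let $Z$ satisfy the curve condition at size $K-\mathbf 1$. Then every admissible curve has $\Phi(Y)\ge2F$.

Both propositions are proved in the Appendix. They yield our main result.

*Theorem 2:* Let $I,J\ge3$, and let $Z$ be any set of $F$ distinct pairs in $\mathbb C^2$. Suppose that

$$3F<(I-2)(J-2)$$

and that $Z$ satisfies the curve condition at size $(I-2,J-2)$. Then (1) is identifiable whenever the amplitudes are algebraically independent over $\mathbb F_0$. In particular, it is identifiable for almost all $c\in\mathbb C^F$.

*Proof:* Put $K=(I-1,J-1)$. Suppose that (6) holds on $\mathcal P_{K+\mathbf 1}$, with different decompositions on its two sides.

Let $\Gamma\subseteq\Gamma'$ be the spaces of pairs $(c',\gamma')\in\mathbb C^Z\times\mathbb C^W$ for which $\sum c'_z\delta_z=\sum\gamma'_w\delta_w$ on $\mathcal P_{K+\mathbf 1}$ and on $\mathcal P_K$, respectively. Both are defined over $\mathbb F_0\{W\}$. Since $(c,\gamma)\in\Gamma$,

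$$\operatorname{td}(W\mid\mathbb F_0)+\dim\Gamma\ge\operatorname{td}(c,W,\gamma\mid\mathbb F_0)\ge F.$$

Multiplying every amplitude by the first coordinate of its point maps $\Gamma$ into $\Gamma'$. The same is true of the second coordinate. If $\Gamma'=\Gamma$, we can iterate these maps, and (6) then holds on all polynomials. The two decompositions would coincide. Hence, $\dim\Gamma'>\dim\Gamma$.

Choose $(c',\gamma')\in\Gamma'$ generic over $\mathbb F_0\{W\}$. Then $\operatorname{td}(c',W,\gamma'\mid\mathbb F_0)>F$. A polynomial over $\mathbb F_0$ that vanishes at $(c',\gamma')$ vanishes on all of $\Gamma'$, and hence at $(c,\gamma)$. It follows that $\operatorname{td}(c'\mid\mathbb F_0)=F$ and that every $\gamma'_w$ is nonzero. Propositions 1 and 2 now contradict each other.

Finally, $\mathbb F_0$ is countable, so the algebraically dependent amplitude vectors lie in countably many hypersurfaces. □

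*Remark 1:* Random phases suffice. Indeed, a nonzero polynomial vanishes only on a null subset of a product of circles. Thus, the magnitudes $|c_z|>0$ may be arbitrary, provided that the phases have a joint density.

The curve condition can often be verified by one rank computation. Let $\mathbf G_K$ be the $|K|\times3F$ matrix whose columns are the evaluations and the two first partial derivatives at the points of $Z$, acting on $\mathcal P_K$. Up to column scaling, it is the Jacobian of (1) on a $K_1\times K_2$ grid. It has full column rank exactly when the Fisher information of (1) in white Gaussian noise is nonsingular, that is, when the Cramér–Rao bound is finite.

*Corollary 1:* Let $I,J\ge3$ and $3F<(I-2)(J-2)$. If $\mathbf G_{(I-2,J-2)}$ has full column rank, then (1) is identifiable for almost all amplitudes.

*Proof:* Put $K=(I-2,J-2)$. Let $\phi\ne0$ have bidegree at most $d\le K$ and vanish at $n$ points of $Z$. At each of these, choose $\tau\ne0$ with $\nabla\phi\cdot\tau=0$. The $n$ evaluations and the $n$ derivatives along these directions are linearly independent, and they annihilate $\phi\mathcal P_{K-d}$. Hence, $2n\le\sigma_K(d)$, and Theorem 2 applies. □

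## V. COMMON FREQUENCY MODE

A sharing pattern is a bipartite graph. Its left vertices are the distinct values of $a$, its right vertices are the distinct values of $b$, and its $F$ edges are the exponentials.

We say that the pattern satisfies the *line condition at size $K$* if, for all $(p,q)\le K$, any $p$ left vertices and $q$ right vertices together touch at most $\sigma_K(p,q)/2$ edges. This is the curve condition restricted to unions of lines parallel to the axes.

We first record a convenient sufficient condition.

*Lemma 3:* Let $K\ge\mathbf 1$ and $3F\le|K|$. Suppose that every curve of bidegree $(p,q)\le K$ contains at most

$$pq+(pK_2+qK_1)/6 \tag{7}$$

points of $Z$. Then $Z$ satisfies the curve condition at size $K$.

*Proof:* There is nothing to check if $\sigma_K(p,q)\ge\frac23|K|$. Otherwise, with $\xi=p/K_1$ and $\eta=q/K_2$,

$$\tfrac13<(1-\xi)(1-\eta)\le(1-\sqrt{\xi\eta})^2 .$$

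Hence, $\sqrt{\xi\eta}<4/9$, and $9\xi\eta\le4\sqrt{\xi\eta}\le2(\xi+\eta)$. This says that twice (7) is at most $\sigma_K(p,q)$. □

*Theorem 3:* Let $I,J\ge5$, and consider any sharing pattern. Fix arbitrary distinct right values. Draw the left values and the amplitudes from a joint distribution that has a density.

(a) If the line condition fails at size $(I,J)$, the model is not identifiable.

(b) If the line condition holds at size $(I-2,J-2)$ and $F\le0.32(I-4)(J-4)$, the model is almost surely identifiable.

(c) If all left degrees are at most $(J-2)/6$, all right degrees are at most $(I-2)/6$, and $3F<(I-2)(J-2)$, the model is almost surely identifiable.

Competing decompositions are not required to follow the same pattern.

*Proof:* Part (a) is a case of Theorem 1. For (b) and (c), put $K=(I-2,J-2)$. Almost surely, the left values are algebraically independent over the field generated by the right values. By Theorem 2, it suffices to verify the curve condition at size $K$.

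*Part (b).* Let $e$ be the equation of an irreducible curve of bidegree $(p,q)\ge\mathbf 1$. For each left value $a$, take a derivation $\partial_a$ that sends $a$ to one and all other vertex values to zero.

Suppose that some $e^{\partial_a}$ is nonzero. It is then coprime to $e$. By (5), it vanishes at all points of $Z$ on the curve, except possibly the at most $q$ points with first coordinate $a$. If instead every $e^{\partial_a}$ is zero, then (5) shows that $\partial e/\partial u$ vanishes at all points of $Z$ on the curve. In either case, Lemma 1 bounds their number by $2pq+q$. Summing over components extends this bound to every curve that contains no line parallel to an axis.

Now split an arbitrary curve of bidegree $d\le K$ into such lines, of total bidegree $m$, and a remainder of bidegree $(p,q)$. Put $L=K-m$. By (2) and the line condition, we are done unless $2(2pq+q)>\sigma_L(p,q)$, that is,

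$$pL_2+q(L_1-2)<5pq .$$

If $p<L_1-2$, put $\xi=p/(L_1-2)$ and $\eta=q/L_2$. Then $\xi+\eta<5\xi\eta$, so $\sqrt{\xi\eta}>0.4$ and $(1-\xi)(1-\eta)<0.36$. This gives

$$|K-d|=(L_1-p)(L_2-q)\le0.36(K_1-2)K_2+2K_2 .$$

The same bound is immediate if $p\ge L_1-2$. Thus, $\sigma_K(d)\ge0.64(K_1-2)K_2\ge2F$, as required.

*Part (c).* We use a specialization in the style of the Horace method [6]. Let $\Delta_a$ and $\Delta_b$ be the largest left and right degrees. Suppose that a curve of bidegree $(p,q)$ contains $n$ points of $Z$, and discard all other edges.

We maintain a set $R$ of left values, a load $\mu_b\ge0$ for each right value, and a nonzero polynomial $g$ of bidegree at most $(p',q)$. For every right value $b$, we require that $g(u,b)$ be divisible by

$$u^{\mu_b}\prod_{a\in R,\ a\text{ adjacent to }b}(u-a).$$

Initially, $R$ contains all left values, the loads are zero, and $p'=p$. Two moves preserve the existence of $g$.

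1) Remove one value $a$ from $R$ and add one to the loads of its neighbors. Existence of $g$ is the rank deficiency of a matrix whose entries are polynomials in the left values. By algebraic independence, the deficiency persists when $a$ is replaced by zero.

2) If more than $q$ loads are positive, then $u$ divides $g$. Divide by $u$, which lowers $p'$ and every positive load by one.

Use the second move whenever possible and the first otherwise, until neither applies. The total load added is $n$. The second move occurs at most $p$ times, and each time it removes a total load of at most $q+\Delta_a$. At the end, at most $q$ loads are positive, and each is at most $\Delta_b$. Hence, $n\le pq+p\Delta_a+q\Delta_b$, and Lemma 3 applies. □

For example, let $I=J=32$. Part (c) covers every pattern of up to 299 exponentials in which no value is used more than five times. By Theorem 1, no model with more than 341 exponentials is identifiable.

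*Remark 2:* Theorem 2 also covers models with singular Fisher information. Let $I=J=32$, and take two disjoint complete bipartite graphs, each with $11+11$ vertices, so that $F=242$. Any $p+q$ vertices touch at most $11\min(p+q,22)$ edges. The line condition at size $(30,30)$ follows, and Theorem 3(b) applies.

On the other hand, the Jacobian columns of the first block span a space containing a tensor product of subspaces of $\mathbb C^{32}$ of dimensions 22 and 11. For the second block, there is such a product with dimensions 11 and 22. Since $22+11>32$, these two products intersect nontrivially.

## VI. COMMENTS AND EXTENSIONS

### A. Constant-Envelope Exponentials

Theorem 2 allows $Z$ to lie on the unit torus, and it then gives uniqueness even among damped competitors. The competitors in Theorem 1 may be damped, so that theorem is not a converse when all exponentials are known to be undamped.

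The criterion also gives explicit undamped frequency sets at the $IJ/3$ scale.

*Corollary 2:* Let $I,J\ge8$, let $P\ge IJ$ be prime, and put $\omega=e^{2\pi\sqrt{-1}/P}$. Let $Z$ be *any* set of $F<(I-2)(J-2)/3$ pairs of the form $(\omega^k,\omega^{kI})$. Then (1) is identifiable for almost all amplitudes.

*Proof:* Substitute $(s,s^I)$ into a nonzero polynomial of bidegree $(p,q)\le(I-2,J-2)$. The result is nonzero, has degree below $P$, and has at most $(p+1)(q+1)$ terms. By Chebotarev's theorem, all minors of the Fourier matrix of prime order are nonzero [16]. The polynomial therefore vanishes at no more than $pq+p+q$ of the pairs. Apply Lemma 3 and Theorem 2. □

### B. Exceptional Amplitudes

The results of [7] and [14] hold for every nonzero amplitude vector, whereas Theorem 2 excludes a null set that depends on $Z$. Such exceptions are to be expected in this range. For ternary forms, they occur even when the points are general [1].

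### C. Higher Dimensions

The key step, Lemma 5 below, plays the degrees of freedom of a competing decomposition against half the number of its generators. In $N$ dimensions, these quantities are about $F$ and $NF/2$. The argument is therefore specific to $N\le2$, and we have no analog of Theorem 2 for $N\ge3$.

## VII. CONCLUSIONS

For almost all amplitudes, identifiability of 2-D harmonic retrieval is governed by counting equations and unknowns, in the plane and on each algebraic curve. The necessary and the sufficient conditions apply to every frequency set and differ by a margin of two samples per dimension. We have not determined what happens inside that margin, or whether the line condition alone suffices for every pattern between $0.32IJ$ and $IJ/3$. The proof gives no recovery algorithm. Finding one, and extending the criterion to higher dimensions, are natural next problems.

## APPENDIX

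*Proof of Lemma 1:* Put $n=\deg_ve+\deg_vg$. If $n=0$, there are no common zeros. Otherwise, let $\mathbf R(u)$ be the $n\times n$ Sylvester matrix of $e$ and $g$ with respect to $v$. Its determinant is not identically zero, and its entries have degree at most $K_1$. At a common zero $(a,b)$, we have $\mathbf R(a)\mathbf v(b)=0$, where $\mathbf v(b)=[1,b,\dots,b^{n-1}]^T$.

Given a dependence with coefficients $\lambda_{a,b}$, put

$$\mathbf s(u)=\sum_{(a,b)}\frac{\lambda_{a,b}\,\mathbf v(b)}{u-a}.$$

The dependence gives $\mathbf s(u)=O(u^{-K_1-1})$ at infinity. Thus, $\mathbf R\mathbf s$ has no poles and vanishes at infinity, which forces $\mathbf s=0$. For each $a$, it follows that $\sum_b\lambda_{a,b}\mathbf v(b)=0$. At most $n$ values of $b$ occur in this sum, so all coefficients vanish. □

*Proof of Lemma 2:* If $S$ is empty, (a) holds with $d=0$. Otherwise, among the curves through $S$ of bidegree at most $L-G$, choose one whose bidegree $d$ minimizes $d_1+d_2$. Let $e$ be its equation.

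We claim that every $g\in\mathcal P_{(L_1,L_2-d_2)}$ vanishing on $S$ is a multiple of $e$. If not, $e_0=\gcd(e,g)$ is a proper factor of $e$, and so it is nonzero at some point of $S$. Take a dependence $\sum\lambda_z\delta_z=0$ involving that point. Then $\sum\lambda_ze_0(z)\delta_z=0$ is a nontrivial dependence on $\mathcal P_{L-\deg e_0}$. It is supported on the common zeros of $e/e_0$ and $g/e_0$, which contradicts Lemma 1.

The claim gives

$$r_L(S)\ge L_1(L_2-d_2)-(L_1-d_1)(L_2-2d_2)_+, \tag{8}$$

and the same holds with the two dimensions interchanged.

Suppose that $2d_2\le L_2$. Then (8) reads $r_L(S)\ge\sigma_L(d)-d_1d_2$. Since all multiples of $e$ vanish on $S$,

$$r_G(S)\le r_{L-d}(S)\le|L-d|-(L_1-2d_1)(L_2-2d_2)=\sigma_L(d)-2d_1d_2 .$$

These two inequalities give (a). The case $2d_1\le L_1$ is symmetric.

Finally, suppose that $2d_1>L_1$ and $2d_2>L_2$. Then $G\le L-d$ gives $L\ge2G+\mathbf 1$. If $d_i\le\frac58L_i$ for some $i$, then (8) or its counterpart gives $r_L(S)\ge\frac38|L|$. Otherwise, minimality shows that no nonzero member of $\mathcal P_d$ vanishes on $S$. Hence, $r_L(S)\ge d_1d_2>\frac{25}{64}|L|>\frac38|L|$. □

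We need two lemmas for Proposition 1. In both, we differentiate an identity for polynomials $h$ with coefficients in $\mathbb F$. The result is linear in $h$, so it extends to all complex linear combinations of those polynomials.

*Lemma 4:* Let $\mathcal V$ be a space of polynomials defined over $\mathbb F$. Let $S$ be a nonempty finite set, each point $w$ of which lies on an irreducible curve $D_w$ defined over $\mathbb F$. Suppose that

$$\sum_{w\in S}\gamma_wh(w)=0\quad\text{for all }h\in\mathcal V, \tag{9}$$

with all $\gamma_w\ne0$. Suppose also that $\operatorname{td}(S'\mid\mathbb F)>\#S'/2$ for every nonempty $S'\subseteq S$. If $h\in\mathcal V$ vanishes at each $w\in S$, together with its derivative along $D_w$, then $h$ vanishes on every $D_w$.

*Proof:* Each $w$ has a coordinate $s_w\notin\mathbb F$. Singular points of $D_w$, and ramification points of this coordinate, are defined over $\mathbb F$. Hence, $w$ is a smooth point, and this coordinate is a local parameter there. Let $h_w^{(j)}$ denote the $j$th derivative of $h|_{D_w}$ at $w$ in this parameter.

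Suppose that the conclusion fails for $h$. Let $k\ge2$ be the least order for which some $h_w^{(k)}$ is nonzero, and let $S'$ be the set of those $w$. Apply $\partial_1,\dots,\partial_k\in\operatorname{Der}_{\mathbb F}$ to (9), and then substitute $h$. All terms of lower order vanish, leaving

$$\sum_{w\in S'}\gamma_wh_w^{(k)}\prod_{i=1}^k\partial_is_w=0 .$$

Fix $\partial_3,\dots,\partial_k$ to be nonzero on every $s_w$. The vectors $(\partial s_w)_{w\in S'}$ then form a totally isotropic subspace for a nondegenerate diagonal form. Its dimension is at most $\#S'/2$, which contradicts (4). □

*Lemma 5:* Let $X$ be an algebraic set defined over $\mathbb F$, and let $\mathcal V\subseteq\mathcal P_K$ consist of the polynomials vanishing on $X$. Let $C$ be a nonempty finite set with $\operatorname{td}(C\mid\mathbb F)\ge\#C$. Suppose that

$$\sum_{w\in C}\gamma_wh(w)=0\quad\text{for all }h\in\mathcal V, \tag{10}$$

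with all $\gamma_w\ne0$, and that some nonzero $h_0\in\mathcal V\cap\mathcal P_{K-\mathbf 1}$ is singular on $C$.

Then there are a nonempty set $S\subseteq C$ and a curve $D$, smooth at the points of $S$, such that $S\subset D$ and every component of $D$ meets $S$. Moreover, one of the following holds.

(A) Every $h\in\mathcal V$ that vanishes on $C$ vanishes on $D$.

(B) The square of the equation of $D$ divides $h_0$. Every $h\in\mathcal V$ that vanishes on $C$, and has zero derivative along $D$ at the points of $S$, vanishes on $D$.

*Proof:* Let $\mathcal H$ be the space of members of $\mathcal V\cap\mathcal P_{K-\mathbf 1}$ that are singular on $C$. Choose $h\in\mathcal H$ generic over $\mathbb F\{C\}$. Every member of $\mathcal H$ then equals $h^{\partial'}$ for some $\partial'\in\operatorname{Der}_{\mathbb F\{C\}}$.

Let $\psi$ be the normalized product of the distinct repeated irreducible factors of $h$. Write $h=\psi^2h_1$, so that

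$$h^{\partial'}=2\psi\psi^{\partial'}h_1+\psi^2h_1^{\partial'} .$$

Thus, $\psi$ divides every member of $\mathcal H$, including a basis over $\mathbb F\{C\}$. Its coefficients therefore lie in $\mathbb F\{C\}$, and $\psi^{\partial'}=0$. It follows that $\psi^2$ divides every member of $\mathcal H$, and in particular $h_0$.

Put $C_2=C\cap\{\psi=0\}$ and $C_1=C\setminus C_2$. The points of $C_1$ are isolated singular points of $h$. Let $\mathbf Q_w$ be the Hessian of $h$ at $w$. Its rank is at most one for $w\in C_2$. Consider the space

$$\mathcal T=\bigoplus_{w\in C}\mathbb C^2/\ker\mathbf Q_w$$

with the nondegenerate bilinear form $\sum_w\gamma_w\xi_w^T\mathbf Q_w\xi'_w$. Let $\mathcal M\subseteq\mathcal T$ be the image of $\operatorname{Der}_{\mathbb F}$ under $\partial\mapsto(\partial w)_{w\in C}$.

*Step 1: Isotropy.* Apply two derivations to (10), and substitute $gh$ for the test polynomial, where $g\in\{1,u,v\}$. This polynomial belongs to $\mathcal V$ and is singular on $C$. Only the Hessian terms survive:

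$$\sum_{w\in C}\gamma_w\,g(w)\,(\partial_1w)^T\mathbf Q_w(\partial_2w)=0 .$$

If $g$ acts on the summand at $w$ by the scalar $g(w)$, this says that

$$g\mathcal M\subseteq\mathcal M^\perp,\qquad g\in\{1,u,v\}. \tag{11}$$

*Step 2: The motions seen by the Hessians.* Suppose that $\partial\in\operatorname{Der}_{\mathbb F}$ satisfies $\mathbf Q_w\partial w=0$ for all $w\in C$. Differentiating $h(w)=0$ and $\nabla h(w)=0$ shows that $h^\partial\in\mathcal H$. Choose $\partial'\in\operatorname{Der}_{\mathbb F\{C\}}$ with $h^{\partial'}=h^\partial$.

The derivation $\partial-\partial'$ annihilates the coefficients of $h$. It therefore annihilates $C_1$ and $\psi$, which are algebraic over those coefficients. Since $\partial'$ annihilates $C_1$ and $\psi$, so does $\partial$. By (4) and (11),

$$\operatorname{td}(C_1,\psi\mid\mathbb F)\le\dim\mathcal M\le\tfrac12\dim\mathcal T\le\#C_1+\tfrac12\#C_2 . \tag{12}$$

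*Step 3: Equality throughout (12).* In this case $\mathcal M=\mathcal M^\perp$. By (11), $\mathcal M$ is stable under multiplication by all polynomials. Polynomials separate the points of $C$, so $\mathcal M=\bigoplus_w\mathcal M_w$, where each $\mathcal M_w$ has dimension $\frac12\operatorname{rank}\mathbf Q_w$.

Equality also forces $\mathbf Q_w$ to have rank one on $C_2$ and rank two on $C_1$. Hence, $C_2$ is empty and every $\mathcal M_w$ is a line in $\mathbb C^2$.

Pick $w\in C$, and put $\mathbb F'=\mathbb F\{C\setminus\{w\}\}$. Then $\operatorname{td}(w\mid\mathbb F')=1$, so $w$ is a generic point of an irreducible curve $D$ over $\mathbb F'$. The members of $\mathcal V$ that vanish on $C\setminus\{w\}$ form a space defined over $\mathbb F'$. By (10), they all vanish at $w$, and hence on $D$. This gives (A), with $S=\{w\}$.

*Step 4: Strict inequality somewhere in (12).* Put $\mathbb F'=\mathbb F\{C_1,\psi\}$. Since $\operatorname{td}(C\mid\mathbb F)\ge\#C$, we have $\operatorname{td}(C_2\mid\mathbb F')>\#C_2/2$. Choose a minimal set $S\subseteq C_2$ such that

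$$\operatorname{td}(S\mid\mathbb F'')>\#S/2,\qquad\text{where }\mathbb F''=\mathbb F'\{C_2\setminus S\}.$$

For nonempty $S'\subseteq S$, minimality gives $\operatorname{td}(S\setminus S'\mid\mathbb F''\{S'\})\le\#(S\setminus S')/2$. By additivity, $\operatorname{td}(S'\mid\mathbb F'')>\#S'/2$.

In particular, no $w\in S$ is defined over $\mathbb F''$. Each is therefore a smooth point of $\{\psi=0\}$ and lies on a single component $D_w$. Apply Lemma 4 over $\mathbb F''$ to the members of $\mathcal V$ that vanish on $C\setminus S$. This gives (B), with $D=\bigcup_{w\in S}D_w$. □

*Proof of Proposition 1:* Since $3\#W<|K-\mathbf 1|$, some nonzero $h_0\in\mathcal P_{K-\mathbf 1}$ is singular on $W$. Applying $\partial\in\operatorname{Der}_{\mathbb F_0}$ to (6) gives

$$\sum_z(\partial c_z)h(z)=\sum_w\big[(\partial\gamma_w)h(w)+\gamma_w\nabla h(w)\cdot\partial w\big],\qquad h\in\mathcal P_K. \tag{13}$$

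For $h=h_0$, the right side is zero. By (4), the vector $\partial c$ is arbitrary. Hence, $h_0$ vanishes on $Z$. By (5), every $h_0^\partial$ with $\partial\in\operatorname{Der}_{\mathbb F_0}$ vanishes on $Z\cup W$.

*Step 1: Choice of the curve.* Consider curves $Y$, with equation $\phi$, equipped with a vector $\tau_w\ne0$ satisfying $\nabla\phi(w)\cdot\tau_w=0$ at each $w\in W\cap Y$. We impose two requirements.

(i) If $h\in\mathcal P_K$ vanishes on $Z\cup W$, and $\nabla h(w)\cdot\tau_w=0$ for all $w\in W\cap Y$, then $h$ vanishes on $Y$.

(ii) For all $\partial\in\operatorname{Der}_{\mathbb F_0}$, the polynomial $h_0^\partial$ vanishes on $Y$.

The empty curve qualifies. By (i), $h_0$ vanishes on any curve that qualifies, so we may choose a maximal one.

Let $e$ be a normalized irreducible factor of $\phi$, and write $h_0=eh_1$. By (ii), $e$ divides $e^\partial h_1$ for all $\partial\in\operatorname{Der}_{\mathbb F_0}$. Thus, either $e$ has coefficients in $\mathbb F_0$ or $e^2$ divides $h_0$. Let $\phi_0$ collect the factors of the first kind, and let $\phi_1=\phi/\phi_0$. This makes $Y$ admissible.

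Put

$$\mathbb F_1=\mathbb F_0\{\phi_1\},\qquad W'=W\setminus Y,\qquad k=r_K(Z\cup Y\cup W')-r_K(Z\cup Y).$$

*Step 2: The points off the curve.* We claim that

$$\operatorname{td}(W'\mid\mathbb F_1)\le k. \tag{14}$$

We exhaust $W'$ in stages. Let $B\subsetneq W'$ be the part already treated, starting with the empty set, and put $X=Z\cup Y\cup B$. By (6), the evaluations at $W'\setminus B$ are dependent modulo $\langle X\rangle_K$. Let $C$ be a minimal dependent subset. It carries a relation of the form (10), and adjoining it raises $r_K$ by exactly $\#C-1$. It therefore suffices to prove that

$$\operatorname{td}(C\mid\mathbb F_1\{B\})\le\#C-1 .$$

If this fails, Lemma 5 applies over $\mathbb F_1\{B\}$ and supplies a curve $D$. Each component of $D$ meets $C$, so none belongs to $Y$. Keep the old vectors $\tau_w$, and at the points of $(W\cap D)\setminus Y$ choose nonzero vectors annihilated by the gradient of the equation of $D$. All these vectors meet the tangency requirement for $Y\cup D$.

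A polynomial satisfying the hypotheses of (i) for $Y\cup D$ vanishes on $Y$, and hence on $X$. By (A) or (B), it also vanishes on $D$. Thus, (i) holds for $Y\cup D$.

So does (ii). In case (A), $h_0^\partial$ vanishes on $X\cup C$, and hence on $D$. In case (B), this follows because the square of the equation of $D$ divides $h_0$. We have contradicted the maximality of $Y$, which proves (14).

*Step 3: A lower bound on $\#W'$.* The vector $\gamma'=(\gamma_w)_{w\in W'}$ lies in the space of relations among the points of $W'$ modulo $\langle Z\cup Y\rangle_K$. That space is defined over $\mathbb F_1\{W'\}$ and has dimension $\#W'-k$. By (14),

$$\operatorname{td}(W',\gamma'\mid\mathbb F_1)\le\#W' .$$

Restrict (6) to $\phi\mathcal P_{K-m}$. The right side is determined over $\mathbb F_1$ by $(W',\gamma')$. The left side is the image of $c$ under a linear map of rank $\rho$ defined over $\mathbb F_1$. Since $\operatorname{td}(c\mid\mathbb F_1)\ge F-t$, this image has transcendence degree at least $\rho-t$. Hence,

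$$(\rho-t)_+\le\#W' . \tag{15}$$

*Step 4: The points on the curve.* Put $n=\#(W\cap Y)$. Consider the following $F+\#W+n$ functionals on $\mathcal P_K$: the evaluations at $Z$, the evaluations at $W$, and the derivatives along the $\tau_w$. By (i), their span contains $\langle Z\cup Y\cup W'\rangle_K$. By (3), it has dimension at least $\sigma_K(m)+\rho+k$.

Let $\partial\in\operatorname{Der}_{\mathbb F_1\{W'\}}$. At a smooth point $w\in W\cap Y$, the vector $\partial w$ is a multiple of $\tau_w$. At a singular point it is zero, because singular points of $Y$ are defined over $\mathbb F_1$. Thus, (13) is a linear relation among our functionals, and its coefficients determine $\partial(c,W,\gamma)$.

By (4) and (14), these relations form a space of dimension

$$\operatorname{td}(c,W,\gamma\mid\mathbb F_1\{W'\})\ge F+1-t-k .$$

Consequently,

$$\sigma_K(m)+\rho+k\le F+\#W+n-(F+1-t-k),$$

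that is, $\sigma_K(m)+\rho-t\le\#W+n-1$. Adding (15) and using $n+\#W'=\#W$ gives $\Phi(Y)\le2\#W-1<2F$. □

*Proof of Proposition 2:* Put

$$(p,q)=\deg\phi_1,\qquad G=(p+1,q+1),\qquad L=K-m,\qquad Z'=Z\setminus Y .$$

The polynomial $h_0/(\phi_0\phi_1^2)$ vanishes on $Z'$ and has bidegree at most $L-G$. In particular, $G\le L$.

Let $\mathcal U\subseteq\mathcal P_G$ consist of the polynomials vanishing on $Z\cap\{\phi_1=0\}$. By (5), it contains $\phi_1$ and every $\phi_1^\partial$ with $\partial\in\operatorname{Der}_{\mathbb F_0}$. Hence,

$$t+1\le\dim\mathcal U\le|G| .$$

*Step 1: A covering inequality.* Let $e\ne0$ have bidegree $d\le L-G$. Let $T\subseteq Z'$, and let $s$ be an integer with $0\le s\le t-r_G(T)$. Let $n$ count the points of $Z'$ that are neither in $T$ nor zeros of $e$. We claim that

$$2(F-n)\le\sigma_K(m)+\sigma_L(d)-s. \tag{16}$$

The members of $\mathcal U$ that vanish on $T$ form a space of dimension at least $s+1$. Put $j=\lfloor s/(p+1)\rfloor\le q$. Setting $j(p+1)$ coefficients to zero leaves a nonzero member $\chi$ of bidegree at most $(p,q-j)$.

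The product $\phi_0\chi e$ vanishes at $F-n$ or more points of $Z$. Its bidegree is at most $d'=m+d-(0,j)\le K-\mathbf 1$. The curve condition gives

$$\begin{aligned}2(F-n)&\le\sigma_{K-\mathbf 1}(d')=\sigma_K(d')-d_1'-d_2'\\&\le\sigma_K(m)+\sigma_L(d)-j(L_1-d_1)-p .\end{aligned}$$

Since $L_1-d_1\ge p+1$ and $j(p+1)+p\ge s$, this proves (16).

*Step 2: The case $t\ge r_G(Z')$.* Apply (16) with $e=1$, $T=Z'$, and $s=t-r_G(Z')$. Since $r_G(Z')\le\rho$, we obtain

$$2F\le\sigma_K(m)+\rho-t\le\Phi(Y).$$

*Step 3: The case $t<r_G(Z')$.* Now $t<\rho$, so $\Phi(Y)=\sigma_K(m)+2\rho-2t$. Let $S$ consist of the points that take part in a dependence among the points of $Z'$ on $\mathcal P_L$. Put $n_0=\#(Z'\setminus S)$. Then

$$\rho=r_L(S)+n_0,\qquad t<r_G(S)+n_0 .$$

Apply Lemma 2 to $S$. Suppose first that (a) holds, and let $e$ be the equation of the resulting curve.

If $t\le n_0$, use (16) with $s=0$ and with $T$ consisting of $t$ points of $Z'\setminus S$. This gives

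$$2(F-n_0+t)\le\sigma_K(m)+2r_L(S),$$

which is the required inequality.

If $t>n_0$, use (16) with $T=Z'\setminus S$ and $s=t-n_0<r_G(S)$. This gives

$$2F\le\sigma_K(m)+2r_L(S)-r_G(S)-s\le\sigma_K(m)+2r_L(S)-2s=\Phi(Y).$$

Finally, suppose that (b) holds. Then

$$\Phi(Y)\ge|K|-\tfrac14|L|-2t,\qquad L\ge(2p+3,\,2q+3).$$

Since $K\ge L+(p,q)$,

$$\tfrac13|K|-\tfrac14|L|\ge\tfrac1{12}L_1L_2+\tfrac13(pL_2+qL_1+pq)\ge2pq+\tfrac32(p+q).$$

We also have $t\le pq+p+q$ and $|K|-|K-\mathbf 1|\ge p+q$. Therefore,

$$\Phi(Y)\ge\tfrac23|K|-\tfrac12(p+q)\ge\tfrac23|K-\mathbf 1|>2F .\qquad\square$$

## REFERENCES

[1] E. Angelini and L. Chiantini, "On the identifiability of ternary forms," *Linear Algebra Appl.*, vol. 599, pp. 36–65, 2020.

[2] E. Angelini and L. Chiantini, "Minimality and uniqueness for decompositions of specific ternary forms," arXiv:2007.10165.

[3] S.-S. Chern and P. Griffiths, "Abel's theorem and webs," *Jahresber. Deutsch. Math.-Verein.*, vol. 80, pp. 13–110, 1978.

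[4] L. Chiantini and C. Ciliberto, "Weakly defective varieties," *Trans. Amer. Math. Soc.*, vol. 354, pp. 151–178, 2002.

[5] L. Chiantini, G. Ottaviani, and N. Vannieuwenhoven, "An algorithm for generic and low-rank specific identifiability of complex tensors," *SIAM J. Matrix Anal. Appl.*, vol. 35, pp. 1265–1287, 2014.

[6] A. Hirschowitz, "La méthode d'Horace pour l'interpolation à plusieurs variables," *Manuscripta Math.*, vol. 50, pp. 337–388, 1985.

[7] T. Jiang, N. D. Sidiropoulos, and J. M. F. ten Berge, "Almost-sure identifiability of multidimensional harmonic retrieval," *IEEE Trans. Signal Processing*, vol. 49, pp. 1849–1859, 2001.

[8] A. Laface and E. Postinghel, "Secant varieties of Segre–Veronese embeddings of $(\mathbb P^1)^r$," *Math. Ann.*, vol. 356, pp. 1455–1470, 2013.

[9] S. Lang, *Algebra*, 3rd ed. New York: Springer, 2002.

[10] J. Li, P. Stoica, and D. Zheng, "An efficient algorithm for two-dimensional frequency estimation," *Multidimen. Syst. Signal Process.*, vol. 7, pp. 151–178, 1996.

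[11] J. Liu, X. Liu, and X. Ma, "Multidimensional frequency estimation with finite snapshots in the presence of identical frequencies," *IEEE Trans. Signal Processing*, vol. 55, pp. 5179–5194, 2007.

[12] X. Liu and N. D. Sidiropoulos, "Almost sure identifiability of constant modulus multidimensional harmonic retrieval," *IEEE Trans. Signal Processing*, vol. 50, pp. 2366–2368, 2002.

[13] A. Massarenti and M. Mella, "Bronowski's conjecture and the identifiability of projective varieties," arXiv:2210.13524.

[14] N. D. Sidiropoulos, "Generalizing Carathéodory's uniqueness of harmonic parameterization to $N$ dimensions," *IEEE Trans. Inform. Theory*, vol. 47, pp. 1687–1690, 2001.

[15] M. Sørensen and L. De Lathauwer, "Multidimensional harmonic retrieval via coupled canonical polyadic decomposition—Part I: Model and identifiability," *IEEE Trans. Signal Processing*, vol. 65, pp. 517–527, 2017.

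[16] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, vol. 12, pp. 121–127, 2005.

[17] H. Yang and Y. Hua, "On rank of block Hankel matrix for 2-D frequency detection and estimation," *IEEE Trans. Signal Processing*, vol. 44, pp. 1046–1048, 1996.
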